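\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\real}{\mathbb{R}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cb}{\mathcal{B}}
\newcommand{\ci}{\mathcal{I}}
\newcommand{\all}{\mathrm{all}}
\newcommand{\mon}{\mathrm{mon}}
\newcommand{\eff}{\mathrm{Eff}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Optimal tie-breaker designs for polynomial regression of any degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A tie-breaker design gives up some of the short term gain of a regression discontinuity design (RDD) to recover some of the precision of a randomized controlled trial (RCT). The best tradeoff is known when the response is linear in each arm. We find it for polynomials of every degree $k$, with any treatment budget and any regular density for the assignment variable. When a small gain $\Delta^2$ is given up, the least possible variance of the estimated effect at the cutoff exceeds that of a balanced RCT by a relative amount of order $\min\{k,\log(1+1/(k\Delta))\}$. One explicit sliding scale attains this order for all $k$ at once. It is asymptotically optimal among monotone designs when $k\Delta\to\infty$, and we find the exact constant. The three level and two level designs that are optimal for $k=1$ lose an unbounded factor. We also give an asymptotically $D$-optimal design in closed form.
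\end{abstract}

\section{Introduction}

A foundation with a fixed number of scholarships would like them to go to its best applicants. A retailer would like its rewards to go to its best customers. Both would also like to learn what the award does. Treating exactly those subjects whose score $x$ exceeds a cutoff gives the regression discontinuity design (RDD) of Thistlethwaite and Campbell (1960), which serves the first goal. A randomized controlled trial (RCT) serves the second. A tie-breaker design lies between them, with a treatment probability $p(x)$ that depends on the score.

In this paper we ask how much precision a given sacrifice of short term gain can buy when the regression is not a straight line. Curvature is where an RDD is weakest (Gelman and Imbens, 2019), so it is where randomization should be worth the most.

Owen and Varian (2020) solved the problem for one line per arm, uniform $x$, and half of the subjects treated. Randomizing a central fraction $\Delta$ of the subjects costs a fraction $\Delta^2$ of the gain and multiplies the precision of the RDD by $1+3\Delta^2(2-\Delta^2)$. They show that no sliding scale $p(x)$ improves on this design, whose levels are $0$, $1/2$ and $1$. They also compute its variance in the quadratic model. The closest later work is Li and Owen (2023). They keep the two lines, allow any distribution and budget, and prove that some optimal monotone design has only two levels. Kluger and Owen (2023) study the effect at the cutoff under local linear regression, for the three level design. Morrison and Owen (2022) compute designs for given covariates by convex optimization. None of these papers determines the optimal tradeoff as a function of the degree.

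We determine it, and the conclusion about sliding scales is reversed. Section~\ref{sec:setup} gives the model and Section~\ref{sec:main} states the main result. The tradeoff is governed by the product $k\Delta$. To come close to the variance of an RCT it is enough to give up a gain of order $k^{-2}$. Below that level the variance grows only logarithmically. Sections~\ref{sec:transfer} through~\ref{sec:cost} contain the proof. Section~\ref{sec:steps} shows that for large $k$ the three level design must give up a fixed fraction of the gain merely to keep its relative variance bounded, and that the same holds for two levels. Section~\ref{sec:dopt} treats the whole treatment effect curve. Section~\ref{sec:discussion} describes what remains open.

Our tools have a long history. The variance of a fitted polynomial is the reciprocal of a Christoffel function, and Kiefer and Studden (1976) already used the asymptotics of orthogonal polynomials to compare designs of large degree. We use Szeg\H{o}'s outer functions, the phase functions of de Branges (1968), and localization by fast decreasing multipliers in the manner of Ivanov and Totik (1990). The behavior of a Christoffel function at a fixed jump is due to Foulqui\'e Moreno et al.\ (2011) and Nevai and Totik (2015). What is needed here in addition is uniformity over weights that vary with $k$, so that we can optimize over them.

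\section{Setup}\label{sec:setup}

The assignment variable $x$ has density $f$ on $[-1,1]$. A fraction $\bar p\in(0,1)$ of the subjects will be treated, and the cutoff $t$ satisfies $\Pr(x>t)=\bar p$. We assume that $f$ lies between two positive constants and that
$$f(x)=f(t)+f'(t)(x-t)+O((x-t)^2).$$
Rank transformed scores qualify, with $f=1/2$. Positive constants $c$ and $C$ depend only on $f$ and $t$ and may change from line to line. We write $A\asymp B$ for $cB\le A\le CB$.

A design is a measurable function $p:[-1,1]\to[0,1]$ with $\e(p(x))=\bar p$. It is monotone if it is nondecreasing. The treatment $z\in\{-1,1\}$ has $\Pr(z=1\mid x)=p(x)$, and we put $w=2p-1$. The $N$ responses follow
$$Y_i=\mu(x_i)+z_i\nu(x_i)+\varepsilon_i,$$
where $\mu$ and $\nu$ are polynomials of degree at most $k\ge1$ and the errors are IID with mean $0$ and variance $\sigma^2$. The treatment effect at $x$ is $2\nu(x)$. As in the papers above, we use least squares and replace the information matrix by its expectation.

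It is convenient to work with an angle. Let $\theta=\arcsin t$ and $x(y)=\sin(\theta+y)$ for $y\in J=[-\pi/2-\theta,\pi/2-\theta]$, so that the cutoff is at $y=0$. We regard $p$ and $w$ as functions of $y$ when that is simpler. The density of $y$ is proportional to
$$g(y)=\frac{f(x(y))\cos(\theta+y)}{f(t)\cos\theta}=1+g'(0)y+O(y^2).$$

The short term gain is measured by $\e(zx)$, as in Owen and Varian (2020) and Li and Owen (2023). The RDD maximizes it. Using the budget constraint, the normalized gain given up by $p$ is
\begin{equation}\label{eq:loss}
\Delta(p)^2\equiv\frac{\e\bigl((x-t)(\sgn(x-t)-w)\bigr)}{f(t)(1-t^2)}
=\int_J\kappa(y)\,|w(y)-\sgn y|\rd y,
\end{equation}
where $\kappa(y)=|x(y)-t|\,g(y)/\cos\theta$. We have $\kappa(y)=|y|(1+O(y))$ and $\kappa(y)\asymp|y|g(y)$ on $J$. For uniform $x$ and $t=0$, the three level design with window $(-\Delta,\Delta)$ has $\Delta(p)=\Delta$. Whenever $\nu'$ lies between two positive constants, the loss in $\e(Y)$ lies between two corresponding multiples of $\Delta(p)^2$.

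Least squares fits the two arms separately. The variance of the fitted value at $t$ in the treated arm is $\sigma^2\Lambda_k(p)/(Nf(t)\cos\theta)$, where
$$\Lambda_k(p)=\sup_q\Bigl\{2q(t)-\int_Jq(x(y))^2pg\rd y\Bigr\}=\sup_{q\ne0}\frac{q(t)^2}{\int_Jq(x(y))^2pg\rd y}$$
and $q$ ranges over polynomials of degree at most $k$. The function $\Lambda_k$ is convex, decreasing, and homogeneous of degree $-1$. The variance of $\hat\nu(t)$, relative to the balanced RCT $p\equiv1/2$, is
$$R_k(p)=\frac{\Lambda_k(p)+\Lambda_k(1-p)}{4\Lambda_k(1)}.$$
Convexity gives $R_k(p)\ge1$. Let $R_k^\all(\Delta)$ be the infimum of $R_k(p)$ over designs with $\Delta(p)\le\Delta$, and let $R_k^\mon(\Delta)$ be the infimum over monotone ones. For uniform $x$ and $t=0$, the theorem of Owen and Varian (2020) reads $R_1^\mon(\Delta)=4/(1+3\Delta^2(2-\Delta^2))$.

We will use a standard estimate for the orthonormal Legendre polynomials $P_j$ (Nevai, 1979, Section 6.3). Uniformly in $k\ge1$ and $|x|\le1$,
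\begin{equation}\label{eq:legendre}
\sum_{j=0}^kP_j(x)^2\asymp\min\bigl\{k^2,\;k(1-x^2)^{-1/2}\bigr\}.
\end{equation}

\section{The optimal tradeoff}\label{sec:main}

Our sliding scale is built from
$$W(u)=\frac{u^3}{1+\sqrt{1+u^6}},\qquad\text{which solves}\qquad\frac{2W}{1-W^2}=u^3.$$
This function is odd and increasing, with $1-|W(u)|\asymp\min(1,|u|^{-3})$. Integration by parts gives
\begin{equation}\label{eq:ell}
\ell\equiv\int_\real|u|(1-|W|)\rd u=\int_0^\infty u^2W'\rd u=-\int_0^\infty\frac{\log(1-W^2)}{u^2}\rd u.
\end{equation}
Taking $W$ as the variable in the middle integral gives
$$\ell=\frac{\Gamma(5/6)\Gamma(1/3)}{2^{1/3}\,\Gamma(7/6)}\doteq2.587.$$

The \emph{cubic scale} has $w(y)=W(y/h_+)$ for $y\ge0$ and $w(y)=W(y/h_-)$ for $y<0$. The budget requires that the integrals of $(1-|w|)g$ over the two sides of $J$ be equal. Each is continuous and strictly increasing in its width $h$, and is asymptotic to $h\int_0^\infty(1-W)\rd u$ as $h\to0$. So each small $h_+$ determines $h_-$ continuously, with $h_-/h_+\to1$, and then \eqref{eq:loss} is asymptotic to $\ell h_+^2$ by dominated convergence. For every small $\Delta$ we therefore get a monotone design $p_\Delta$ with $\Delta(p_\Delta)=\Delta$. It does not depend on $k$, and
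\begin{equation}\label{eq:cubic}
h_\pm\sim\Delta/\sqrt\ell,\qquad\min(p_\Delta,1-p_\Delta)\ge c\min(1,\Delta^3/|y|^3).
\end{equation}

\begin{theorem}\label{thm:main}
\emph{(a)} There are $c,C,\Delta_0>0$, depending only on $f$ and $t$, such that for all $k\ge1$ and $0<\Delta\le\Delta_0$,
$$1+cL\le R_k^\all(\Delta)\le R_k^\mon(\Delta)\le R_k(p_\Delta)\le1+CL,\qquad L=\min\Bigl\{k,\log\Bigl(1+\frac1{k\Delta}\Bigr)\Bigr\}.$$
The following hold along any sequence with $k\to\infty$ and $\Delta\to0$.

\emph{(b)} If $k\Delta\to\infty$, then $R_k^\mon(\Delta)$ and $R_k(p_\Delta)$ both equal
$$1+\frac{c_*+o(1)}{k\Delta},\qquad c_*=\frac{\ell^{3/2}}{2\pi}\doteq0.662.$$

\emph{(c)} If $k\Delta\to s\in(0,\infty)$, then $R_k^\all(\Delta)$ and $R_k^\mon(\Delta)$ converge. Their limits, given by \eqref{eq:universal} below, depend on $s$ but not on $f$ or $\bar p$.

\emph{(d)} If $k\Delta\to0$ and $\log(1/\Delta)=o(k)$, then $R_k^\all(\Delta)$ and $R_k^\mon(\Delta)$ both equal
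$$(1+o(1))\log\frac1{k\Delta}.$$
\end{theorem}

An RCT that respects the budget has $R_k=1/(4\bar p(1-\bar p))$. When $\bar p\ne1/2$, the cubic scale in part (b) is eventually more precise than that RCT, while its gain converges to that of the RDD.

\section{From polynomials to band-limited functions}\label{sec:transfer}

Let $\cb_a$ be the space of real functions in $L^2(\real)$ whose Fourier transform is supported in $[-a,a]$. For a bounded weight $P\ge0$ on $\real$, put
$$K_a(P)=\sup_{G\in\cb_a}\Bigl\{2G(0)-\int G^2P\Bigr\}=\sup_{G\in\cb_a\setminus\{0\}}\frac{G(0)^2}{\int G^2P}.$$
Like $\Lambda_k$, this is convex, decreasing and homogeneous in $P$. It increases with $a$. Also $K_a(1)=a/\pi$ and $K_a(P(\cdot/h))=K_{ah}(P)/h$. The next result lets us replace $\Lambda_k$ by $K_a$ with no smoothness assumption on the design.

\begin{proposition}\label{prop:transfer}
There is a constant $C_0=C_0(f,t)$ such that the following hold for all $m\ge1$ and all measurable $p:J\to[0,1]$ and $P:\real\to[0,1]$.

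\emph{(i)} If $p\ge\max(P,e^{-m})$ on $J$, then $\Lambda_k(p)\le K_{k+C_0m}(P)$.

\emph{(ii)} If $k>C_0m$, and $P\ge p\min(1,2g)$ on $J$, and $P\ge e^{-m}$ off $J$, then $\Lambda_k(p)\ge K_{k-C_0m}(P)$.
\end{proposition}

\begin{proof}
Let $\tau$ range over the group of maps $y\mapsto y+2\pi j$ and $y\mapsto\pi-2\theta-y+2\pi j$, $j\in\mathbb Z$. These maps preserve $x(y)$, and the intervals $\tau J$ tile $\real$. Write $\sum'$ for a sum omitting the identity. For $b\in\real$ and an integer $n\ge1$, let
$$\chi(y)=\chi_1(y)\Bigl(\frac{\sin y}y\Bigr)^n,\qquad\chi_1(y)=\frac{x(y)-t}{y\cos\theta}\cdot\frac{\cos(\theta+y)}{\cos\theta}\,(1+b\sin y).$$
Then $\chi\in\cb_{n+3}$ and $\chi(0)=1$. Let $\tilde g$ be either $g$ or $1/\max(g,1/2)$. We claim that $b$ and $n\le Cm$ can be chosen so that
\begin{equation}\label{eq:mult}
\chi(y)^2+e^m{\sum}'\chi(\tau y)^2\le\tilde g(y),\qquad y\in J.
\end{equation}

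In both cases $\cos^2(\theta+y)/\tilde g(y)$ is bounded on $J$. Choose $b$ to cancel the linear term of $\chi_1^2/\tilde g$ at $0$. Then $\chi_1^2/\tilde g\le e^{Cy^2}$ on $J$. Since $0\le(\sin y)/y\le e^{-y^2/6}$ on $[-\pi,\pi]\supset J$, we get $\chi^2/\tilde g\le e^{-y^2}$ on $J$ for $n\ge C$. Outside the interior of $J$ we have $|(\sin y)/y|\le\varrho$ for some $\varrho<1$. Moreover $|x(\tau y)-t|\le C|y|$, $|\cos(\theta+\tau y)|=\cos(\theta+y)$ and $\sum'(\tau y)^{-2}\le C$ for $y\in J$. Hence $\sum'\chi(\tau y)^2/\tilde g(y)\le C\varrho^{2n}y^2$. This is at most $e^{-m}(1-e^{-y^2})$ for $n\ge Cm$, proving \eqref{eq:mult}. Take $C_0$ so that $n+3\le C_0m$.

For (i), use $\tilde g=g$. Given $q$, the function $G(y)=q(x(y))\chi(y)$ lies in $\cb_{k+n+3}$ and has $G(0)=q(t)$. Because $P\le1\le e^mp$,
$$\int_\real G^2P\le\int_Jq(x(y))^2\Bigl(\chi(y)^2+e^m{\sum}'\chi(\tau y)^2\Bigr)p\rd y\le\int_Jq(x(y))^2pg\rd y.$$

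For (ii), use $\tilde g=1/\max(g,1/2)$. Given $G\in\cb_{k-C_0m}$, the product $G\chi$ is $O(y^{-2})$ and has spectrum in $[-k,k]$. By Poisson summation, $Q(y)=\sum_\tau(G\chi)(\tau y)$ is a trigonometric polynomial of degree at most $k$. It is invariant under the group, so $Q(y)=q(x(y))$ for a polynomial $q$ of degree at most $k$. Also $q(t)=G(0)$, since $\chi(\tau0)=0$ unless $\tau$ is the identity. By Cauchy--Schwarz and \eqref{eq:mult},
$$Q(y)^2\le\tilde g(y)\Bigl(G(y)^2+e^{-m}{\sum}'G(\tau y)^2\Bigr),\qquad y\in J.$$
Now $pg\tilde g=p\min(1,2g)\le P\le1$ on $J$. Therefore
$$\int_JQ^2pg\le\int_JG^2P+e^{-m}\int_{\real\setminus J}G^2\le\int_\real G^2P.\qedhere$$
\end{proof}

Taking $p=P=1$ and $m=1$ gives
\begin{equation}\label{eq:rct}
\Lambda_k(1)=k/\pi+O(1),\qquad\text{and so}\qquad\Lambda_k(1)\asymp k.
\end{equation}

\section{Weights with a jump}\label{sec:jump}

When $k\Delta$ is small, a good design is close to a step at the cutoff. The formula below is the band-limited form of the result of Foulqui\'e Moreno et al.\ (2011) and Nevai and Totik (2015). We give a direct proof because we need bounds on the extremal function that are uniform in the size of the jump.

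\begin{proposition}\label{prop:jump}
Let $P=A$ on $(0,\infty)$ and $P=B$ on $(-\infty,0)$, where $A>B>0$, and put $\beta=\log(A/B)/(2\pi)$. Then
$$K_a(P)=\frac a\pi\,\frac{\log(A/B)}{A-B}.$$
There is a $G\in\cb_a$ with $G(0)=1$, $\int G^2P=1/K_a(P)$ and $|G(y)|\le\min\{e^{\pi\beta},e^{2a(1+\beta)|y|}\}$.
\end{proposition}

\begin{proof}
By scaling we may take $a=1$. Let $\phi(\xi)=((1+\xi)/(1-\xi))^{i\beta}$ and $G_0(y)=\int_{-1}^1e^{i\xi y}\phi(\xi)\rd\xi$. This is real because $\phi(-\xi)=\overline{\phi(\xi)}$. The function $\Phi(\zeta)=((\zeta+1)/(\zeta-1))^{i\beta}-1$ is bounded and analytic off $[-1,1]$ and is $O(1/|\zeta|)$. Its boundary values $\Phi_+$ and $\Phi_-$ thus belong to the Hardy spaces $H^2$ of the upper and lower half planes. They agree outside $[-1,1]$ and equal $e^{\pm\pi\beta}\phi-1$ inside.

Under the transform $\psi\mapsto\int e^{i\xi y}\psi(\xi)\rd\xi$, the image of $\Phi_+$ is supported on $y\le0$, that of $\Phi_-$ is supported on $y\ge0$, and that of $\Phi_+-\Phi_-$ is $2\sinh(\pi\beta)G_0$. So $2\sinh(\pi\beta)PG_0$ is the image of $B\Phi_+-A\Phi_-$. On $(-1,1)$ this last function is the constant $A-B$. Parseval's identity gives
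$$\sinh(\pi\beta)\int G_1G_0P=\pi(A-B)G_1(0),\qquad G_1\in\cb_1.$$
By Cauchy--Schwarz, $G=G_0/G_0(0)$ is extremal and $K_1(P)=\sinh(\pi\beta)G_0(0)/(\pi(A-B))$. The beta integral gives $G_0(0)=2\pi\beta/\sinh(\pi\beta)$, which proves the formula. Since $|G_0|\le2$, we have $|G|\le\sinh(\pi\beta)/(\pi\beta)\le e^{\pi\beta}$. Expanding the exponential in $G_0$ gives, with rising factorials,
$$G(y)=e^{-iy}\sum_{j\ge0}\frac{(1+i\beta)_j}{(2)_j}\frac{(2iy)^j}{j!}.$$
The remaining bound follows from $|(1+i\beta)_j|\le(1+\beta)^j(2)_j$.
\end{proof}

A weight may also decay on the left. Suppose that $P\ge A$ for $y>0$ and $P\ge B\min(1,(by)^{-4})$ for $y<0$, where $b>0$. Applying Proposition~\ref{prop:jump} to the functions $G(y)(\sin(by)/(by))^2$ with $G\in\cb_a$ shows that
\begin{equation}\label{eq:tail}
K_a(P)\le\frac{a+2b}\pi\,\frac{\log(A/B)}{A-B}.
\end{equation}

\section{Sliding scales}\label{sec:sliding}

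When $k\Delta$ is large, a good design changes slowly on the scale $1/k$. For $w:\real\to[-1,1]$, write $S_s(w)=K_s(1+w)+K_s(1-w)$. For $\alpha\in[1/2,2]$, let $W_\alpha(u)$ be $W(u)$ for $u\ge0$ and $W(\alpha u)$ for $u<0$. For $0<r<1$, define
$$j_r=-\frac1{2\pi}\int_0^\infty\frac{\log(1-r^2W^2)}{u^2}\rd u,\qquad\psi_r(u)=\frac{rW}{\pi^2u^2(1-r^2W^2)}.$$
The function $\psi_r$ is integrable and has the sign of $u$. As $r\uparrow1$,
\begin{equation}\label{eq:rlimit}
j_r\uparrow\frac\ell{2\pi}\qquad\text{and}\qquad|\psi_r(u)|\uparrow\frac{|u|}{2\pi^2}.
\end{equation}
The second limit explains the cube in $W$. It makes the marginal value of randomizing at $u$ proportional to the marginal cost $|u|$.

\begin{proposition}\label{prop:smooth}
\emph{(i)} For all $s>0$ and $\alpha\in[1/2,2]$ we have $S_s(W_\alpha)\le2s/\pi+C$. If $s\to\infty$ and $\alpha\to1$, then $S_s(W_\alpha)\le2s/\pi+\ell/\pi^2+o(1)$.

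\emph{(ii)} Fix $r\in(0,1)$. There are functions $D_s$ with $|D_s(u)|\le C_r/(1+u^2)$ such that, as $s\to\infty$,
$$S_s(w)\ge\frac{2(s+j_r)}\pi+\int(w-rW)D_s-o(1)$$
uniformly over measurable $w:\real\to[-1,1]$. Moreover $\int\omega D_s=\int\omega\psi_r+o(1)$, uniformly over any family of functions $\omega$ with bounded supremum norm and bounded total variation.
\end{proposition}

\begin{proof}
Let $v=1\pm rW_\alpha$ with $0<r\le1$. The function $\varphi(u)=u^{-2}\log v(u)$ is Lipschitz and $O((1+|u|)^{-3/2})$, uniformly in $\alpha$. Put $j=-(2\pi)^{-1}\int\varphi$, and for $\im\zeta>0$ let
$$H(\zeta)=\frac\zeta{2\pi i}\int\frac{\log v(u)}{u(u-\zeta)}\rd u=ij\zeta+\frac{\zeta^2}{2\pi i}\int\frac{\varphi(u)}{u-\zeta}\rd u.$$
The Cauchy integral of an integrable Lipschitz function is bounded and continuous up to the real axis. Also $2\re H$ is the Poisson integral of $\log v$. So $e^H$ is bounded, and on $\real$ it equals $\sqrt v\,e^{i\gamma}$, where $\gamma(u)=ju+\rho(u)$ and $|\rho(u)|\le Cu^2$. By dominated convergence, $j$ and $\rho(u)$ are continuous in $\alpha$. The identity $\sin^2(A+\rho)-\sin^2A=\sin\rho\,\sin(2A+\rho)$ gives
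\begin{equation}\label{eq:phase}
\int\frac{\sin^2(su+\gamma)}{\pi^2u^2}\rd u=\frac{|s+j|}\pi+\int\frac{\sin\rho}{\pi^2u^2}\sin\bigl(2(s+j)u+\rho\bigr)\rd u.
\end{equation}
The function $u^{-2}e^{i\rho}\sin\rho$ is $O((1+u^2)^{-1})$ and hence depends continuously on $\alpha$ in $L^1$. So the last integral in \eqref{eq:phase} is bounded. By the Riemann--Lebesgue lemma it tends to $0$ when $s\to\infty$ and $\alpha\to1$.

For (i), take $r=1$ and $G\in\cb_s$. Then $\Phi(\zeta)=G(\zeta)e^{is\zeta+H(\zeta)}$ lies in $H^2$ of the upper half plane, so Cauchy's formula gives $\re\Phi(i\epsilon)=\pi^{-1}\int u\,\im\Phi(u)/(u^2+\epsilon^2)\rd u$. Letting $\epsilon\downarrow0$,
$$G(0)=\int G\sqrt v\;\frac{\sin(su+\gamma)}{\pi u}\rd u.$$
By Cauchy--Schwarz, $K_s(v)$ is at most the left side of \eqref{eq:phase}. By \eqref{eq:ell}, the two values of $j$ sum to $(1+\alpha)\ell/(2\pi)$. This proves (i).

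For (ii), take $\alpha=1$ and $v_\pm=1\pm rW$. Both signs give $j=j_r$. On $\real$, let
$$E_\pm=e^{-\overline{H_\pm}}=v_\pm^{-1/2}e^{i\gamma_\pm},\qquad U_\pm=\frac{E_\pm-1}u,\qquad G_\pm=\frac{\im(e^{isu}E_\pm)}{\pi u}=\frac{\sin su}{\pi u}+\frac{\im(e^{isu}U_\pm)}\pi.$$
Since $r<1$, the function $e^{-H_\pm}$ is bounded in the half plane. Thus $\overline{U_\pm}\in H^2$, and $U_\pm$ has spectrum in $(-\infty,0]$. The derivatives $H_\pm'$ and $H_\pm''$ are Cauchy integrals of the integrable Lipschitz functions $(\log v_\pm)'$ and $(\log v_\pm)''$. Hence $E_\pm$, $E_\pm'$ and $E_\pm''$ are bounded, and so $U_\pm'\in L^2$.

Only the frequencies of $U_\pm$ below $-2s$ keep $G_\pm$ out of $\cb_s$. Because $U_\pm'\in L^2$, projecting $G_\pm$ onto $\cb_s$ changes it by $o(1/s)$ in $L^2$ and changes its value at $0$ by $o(1)$. As $\|G_\pm\|_2=O(\sqrt s)$, it changes $G_\pm^2$ by $o(1)$ in $L^1$. Therefore, uniformly in $w$,
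$$S_s(w)\ge\sum_\pm\Bigl\{2G_\pm(0)-\int G_\pm^2(1\pm w)\Bigr\}-o(1).$$
Now $G_\pm(0)=(s+j_r)/\pi$, and $\int G_\pm^2v_\pm=(s+j_r)/\pi+o(1)$ by \eqref{eq:phase}. This gives the stated bound with
$$D_s=G_-^2-G_+^2=\psi_r-\re(e^{2isu}\Omega),\qquad\Omega=\frac{E_-^2-E_+^2}{2\pi^2u^2}.$$
Both $E_\pm$ equal $1+ij_ru+O(u^2)$, so $|\Omega|$ and $|D_s|$ are at most $C_r/(1+u^2)$. Finally, $\int_{-\infty}^ue^{2is\xi}\Omega(\xi)\rd\xi\to0$ uniformly in $u$ by the Riemann--Lebesgue lemma. Integration by parts against $\omega$ gives the last claim.
\end{proof}

\section{Cost of precision}\label{sec:cost}

Now we prove Theorem~\ref{thm:main}. Reflecting $y$ exchanges the roles of the two arms, so we sometimes discuss only the treated one.

\paragraph{Upper bounds in (a) and (b).}
Extend $p_\Delta$ to $\real$ by its defining formula. By \eqref{eq:cubic}, Proposition~\ref{prop:transfer}(i) applies to both arms with $m=O(\log(1/\Delta))$. With $a=k+C_0m$, $h=h_+$ and $\alpha=h_+/h_-$, we get
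$$\Lambda_k(p_\Delta)+\Lambda_k(1-p_\Delta)\le\frac2h\,S_{ah}(W_\alpha).$$
Note that $m=o(1/h)$. Proposition~\ref{prop:smooth}(i) and \eqref{eq:rct} now give $R_k(p_\Delta)\le1+C/(k\Delta)$, which is the bound in (a) when $k\Delta\ge1$. If $\Delta\to0$ and $k\Delta\to\infty$, they give
$$R_k(p_\Delta)\le1+\frac{\ell+o(1)}{2\pi kh}=1+\frac{c_*+o(1)}{k\Delta}.$$

Next suppose that $k\Delta<1$ and $\log(1/\Delta)\le k$. Then $a\le Ck$, and by \eqref{eq:cubic} we may use \eqref{eq:tail} with $A=1/2$, $b=k$ and $B=c(k\Delta)^3\le1/4$. The result is $R_k(p_\Delta)\le C(1+\log(1/(k\Delta)))\le CL$. Finally, if $\log(1/\Delta)>k$, then $L\ge ck$. Since $p_\Delta\ge1/2$ on $[t,1]$, the estimate \eqref{eq:legendre} gives $\Lambda_k(p_\Delta)\le Ck^2$, and so $R_k(p_\Delta)\le Ck\le CL$.

\paragraph{Lower bounds when $k\Delta\to\infty$.}
Let $\Delta\to0$ and $\Delta(p)\le\Delta$, and let $h$ be a fixed multiple of $\Delta$. Put $\omega(u)=w(hu)$ for $hu\in J$ and $\omega(u)=0$ otherwise. Apply Proposition~\ref{prop:transfer}(ii) with $m=1$ and then Proposition~\ref{prop:smooth}(ii) with $s=(k-C_0)h$. Using \eqref{eq:rct} and $h\to0$, we obtain
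\begin{equation}\label{eq:lower}
kh\,(R_k(p)-1)\ge j_r+\frac\pi2\int(\omega-rW)D_s-o(1).
\end{equation}
For each fixed $T$, equation \eqref{eq:loss} gives
\begin{equation}\label{eq:scaledloss}
\int_{-T}^T|u|\,|\omega-\sgn u|\rd u\le(1+o(1))\Delta^2/h^2.
\end{equation}

For monotone $p$, take $h=\Delta/\sqrt\ell$. The total variation of $\omega$ is at most $4$, so we may replace $D_s$ by $\psi_r$ in \eqref{eq:lower}. Then
$$\int(\omega-rW)\psi_r=\int(1-r|W|)|\psi_r|-\int|\omega-\sgn u|\,|\psi_r|\ge\int(1-|W|)|\psi_r|-\frac\ell{2\pi^2}-o(1),$$
by \eqref{eq:rlimit}, \eqref{eq:scaledloss} and the integrability of $\psi_r$. As $r\uparrow1$, the last integral increases to $\ell/(2\pi^2)$. Hence $\liminf kh(R_k(p)-1)\ge\ell/(2\pi)$, which completes (b).

For arbitrary $p$, take $r=1/2$ and $h=\lambda\Delta$. The integral $\int(\sgn u-rW)D_s$ has a positive limit. Splitting at $|u|=1/\lambda$ and using \eqref{eq:scaledloss},
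$$\Bigl|\int(\omega-\sgn u)D_s\Bigr|\le C_r\int\frac{|\omega-\sgn u|}{1+u^2}\rd u\le\frac{5C_r}\lambda+o(1).$$
For a large enough constant $\lambda$, the right side of \eqref{eq:lower} is eventually at least $j_r/2$. Thus
\begin{equation}\label{eq:lowerall}
\liminf k\Delta\,(R_k^\all(\Delta)-1)>0\qquad\text{whenever $\Delta\to0$ and $k\Delta\to\infty$.}
\end{equation}

\paragraph{Proof of (d).}
Let $\Delta(p)\le\Delta$ and $1\le m<k/C_0$, and put $a=k-C_0m$. Let $P_0$ be the weight in Proposition~\ref{prop:jump} with $A=1$ and $B=e^{-m}$, and let $G\in\cb_a$ be its extremal function. Define $P=p\min(1,2g)$ on $J$ and $P=e^{-m}$ off $J$. Then $P\le P_0$ except on the negative part of $J$, and $\int G^2P_0\le\pi/(am)$.

Put $\epsilon=1/(am^2)$. On $(-\epsilon,0)$ we have $G^2\le e^8$. On the rest of the negative part of $J$ we have $G^2\le e^m$, and the integral of $P\le2pg$ over that set is at most $C\Delta^2/\epsilon$ by \eqref{eq:loss}. Adding these contributions and using Proposition~\ref{prop:transfer}(ii),
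\begin{equation}\label{eq:loglower}
\Lambda_k(p)\ge\frac1{\int G^2P}\ge\frac{(k-C_0m)\,m}{\pi+C/m+Cm^3e^m(k\Delta)^2}.
\end{equation}
The same bound holds for $1-p$. In case (d), let $M=\log(1/(k\Delta))$, so that $M\to\infty$ and $M=o(k)$. For fixed $\delta\in(0,1)$, the choice $m=2(1-\delta)M$ gives $R_k^\all(\Delta)\ge(1-\delta-o(1))M$.

For the upper bound, let $b=k/M\to\infty$. Take
$$p=\eta_-\min(1,(by)^{-4})\quad\text{for $y<0$},\qquad1-p=\eta_+\min(1,(by)^{-4})\quad\text{for $y\ge0$}.$$
The budget and the condition $\Delta(p)=\Delta$ are two linear equations in $\eta_\pm$. Their solution has $\eta_\pm\asymp(b\Delta)^2=e^{-2M}/M^2$, so $p$ is eventually a monotone design. On $J$ both $p$ and $1-p$ are at least $c\Delta^2/k^2$, and so Proposition~\ref{prop:transfer}(i) applies with $m=o(k)$. By \eqref{eq:tail}, each of $\Lambda_k(p)$ and $\Lambda_k(1-p)$ is at most $(2+o(1))kM/\pi$. Hence $R_k(p)\le(1+o(1))M$.

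\paragraph{Lower bound in (a).}
If no $c$ and $\Delta_0$ work, there is a sequence with $\Delta\to0$ and $(R_k^\all(\Delta)-1)/L\to0$. After passing to a subsequence, one of four cases holds.

First, $k\Delta\to\infty$. This contradicts \eqref{eq:lowerall}.

Second, $k\Delta\to s\in(0,\infty)$. Then $R_k^\all(\Delta)\to1$. Choose $\Delta'\ge\Delta$ with $\Delta'\to0$ and with $k\Delta'\to\infty$ so slowly that $k\Delta'(R_k^\all(\Delta)-1)\to0$. Since $R_k^\all(\Delta')\le R_k^\all(\Delta)$, this again contradicts \eqref{eq:lowerall}.

Third, $k\to\infty$ and $k\Delta\to0$. Then \eqref{eq:loglower} with $m=\min\{k/(2C_0),\log(1/(k\Delta))\}$ gives $R_k^\all(\Delta)\ge cL$, while $L\to\infty$. This is a contradiction.

Fourth, $k$ is constant. Designs with $\Delta(p)\to0$ converge in $L^1$ to the RDD, and $R_k$ is lower semicontinuous. As $L\le k$, the RDD would have $R_k=1$. The polynomial $q_0\ne0$ that maximizes $2q(t)-\frac12\int_J q^2g$ would then be a maximizer for both arms of the RDD. So on each of $[-1,t]$ and $[t,1]$ it would be $f$-orthogonal to $(x-t)q$ for every $q$ of degree below $k$. It would change sign at least $k$ times inside each interval, which is impossible.

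\paragraph{Proof of (c).}
The limits are
\begin{equation}\label{eq:universal}
\mathcal R(s)=\inf\Bigl\{\frac\pi4\bigl(K_1(P)+K_1(1-P)\bigr):\int_\real|u|\,|2P(u)-1-\sgn u|\rd u\le s^2\Bigr\},
\end{equation}
taken over all $P:\real\to[0,1]$ or over nondecreasing $P$, respectively. The weight $(1+W(u\sqrt\ell/s))/2$ shows that $\mathcal R(s)$ is finite. It is convex in $s^2$, and hence continuous for $s>0$.

Given designs with $\Delta(p)\le\Delta$, let $P_k(u)=p(u/k)$ for $u/k\in J$ and $P_k(u)=1/2$ otherwise. Every subsequence has a further subsequence with a weak$^*$ limit $P$ in $L^\infty$. By \eqref{eq:loss}, $P$ satisfies the constraint in \eqref{eq:universal}, and it is nondecreasing if the designs are. For $G\in\cb_a$ with $a<1$, Proposition~\ref{prop:transfer}(ii) gives
$$\liminf\Lambda_k(p)/k\ge\lim\Bigl\{2G(0)-\int G^2P_k\Bigr\}=2G(0)-\int G^2P.$$
Such $G$ are dense in $\cb_1$, so $\liminf\Lambda_k(p)/k\ge K_1(P)$. Adding the other arm gives $\liminf R_k(p)\ge\mathcal R(s)$.

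Conversely, fix $s'<s$ and a nearly optimal $P$ for $\mathcal R(s')$. By convexity we may replace $P$ by $(P(u)+1-P(-u))/2$, so that $P-1_{u>0}$ is odd and integrable. Mixing in a small multiple of $(1+W(u\sqrt\ell/s'))/2$ preserves these properties and increases the objective by a factor arbitrarily close to $1$. It also bounds $\min(P,1-P)$ below by a multiple of $(1+|u|)^{-3}$.

Put $p(y)=P(ay)$ with $a=k+C_0m$. Proposition~\ref{prop:transfer}(i) applies for a suitable $m=O(\log k)$, and gives $\Lambda_k(p)\le aK_1(P)$ and $\Lambda_k(1-p)\le aK_1(1-P)$. By dominated convergence, the last integral in \eqref{eq:loss} is at most $(s'^2+o(1))/k^2$, and $p$ misses the budget by $o(1/k)$. We restore the budget by mixing in, with weight $o(1)$, the indicator of $y>1/k$ or of $y>-1/k$. This preserves monotonicity, adds $o(k^{-2})$ to \eqref{eq:loss}, and increases $R_k$ by a factor of at most $1+o(1)$. Letting $s'\uparrow s$ completes the proof of Theorem~\ref{thm:main}. \qed

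\section{Designs with two or three levels}\label{sec:steps}

Here we compare the optimum to the designs that are best for straight lines. A three level design has $p=0$, $1/2$ and $1$ on three consecutive intervals. A two level design is monotone and is constant on each side of one threshold.

\begin{proposition}\label{prop:steps}
For all $k\ge1$ and all small $\Delta>0$, the three level design with $\Delta(p)=\Delta$ has $R_k(p)\asymp\min(k,\Delta^{-1/2})$. Every two level design with $\Delta(p)\le\Delta$ has $R_k(p)\ge c\min(k,\log(1/\Delta))$.
\end{proposition}

\begin{proof}
The budget and \eqref{eq:loss} force the three level window to be $(t-d_-,t+d_+)$ with $d_\pm\asymp\Delta$. Then $pf$ is comparable to the indicator of $[t-d_-,1]$. Rescaling \eqref{eq:legendre} to that interval gives $\Lambda_k(p)\asymp\min(k^2,k\Delta^{-1/2})$, and likewise for $1-p$.

A two level design is constant on $x<t$ or on $x>t$. By symmetry assume the former. The constant is at most $C\Delta^2$ by \eqref{eq:loss}. Let $m=\min\{k/(2C_0),-\log(C\Delta^2)\}$. If $m<1$, the claim follows from $R_k\ge1$. Otherwise Propositions~\ref{prop:transfer}(ii) and~\ref{prop:jump}, with $A=1$ and $B=e^{-m}$, give $\Lambda_k(p)\ge km/(2\pi)$.
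\end{proof}

For instance, take $\Delta=k^{-1/2}$. The relative variance of the cubic scale tends to $1$. That of the three level design grows like $k^{1/4}$, and that of the best two level design grows at least like $\log k$.

The lower bound in Theorem~\ref{thm:main}(a) does require $\Delta$ to be small. For even degrees, a substantial part of the gain costs no precision at all.

\begin{proposition}
If $f$ is even, $t=0$ and $k$ is even, then $p(x)=(1+x)/2$ has $R_k(p)=1$.
\end{proposition}

\begin{proof}
Let $q_0$ be the polynomial of degree at most $k$ with $\e(q_0q)=q(0)$ for all $q$ of degree at most $k$. It is even, so the identity also holds for $q=x^{k+1}$. Thus $\e(q_0q\,(1\pm x))=q(0)$ for all $q$ of degree at most $k$. The weights $1$, $1+x$ and $1-x$ therefore have the same reproducing kernel at $0$, and hence the same $\Lambda_k$.
\end{proof}

For uniform $x$, this design keeps $\e(x^2)/\e|x|=2/3$ of the gain of the RDD.

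\section{The whole treatment effect curve}\label{sec:dopt}

For uniform $x$, $t=0$ and $k=1$, the three level design has the same efficiency for $\nu(t)$ as for the whole line $\nu$. In higher degree these are different problems. Let $F(x)\in\real^{k+1}$ contain the orthonormal polynomials for $f$, and write $\ci(v)=\e(vFF^{\mathsf T})$. The coefficients of $\hat\nu$ have covariance $\sigma^2(I-\ci(w)^2)^{-1}/N$. Their $D$-efficiency relative to the balanced RCT is
$$\eff_k(p)=\bigl(\det\ci(1+w)\det\ci(1-w)\bigr)^{1/(k+1)}.$$
The Gram determinant of $1,x,\dots,x^k$ on an interval is proportional to its length raised to the power $(k+1)^2$. For uniform $x$ and $t=0$, the three level design therefore has $\eff_k\le4((1+\Delta)/2)^{2k+2}$, which decays exponentially for any $\Delta<1$. The optimal efficiency has a positive limit.

We use one result of M\'at\'e, Nevai and Totik (1991), specialized to bounded weights. If $v$ lies between two positive constants, then the probability density
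$$d_k(v;x)=\frac{v(x)f(x)}{k+1}F(x)^{\mathsf T}\ci(v)^{-1}F(x)$$
converges almost everywhere to $d(x)=1/(\pi\sqrt{1-x^2})$. By Scheff\'e's lemma it also converges in $L^1$.

\begin{theorem}\label{thm:dopt}
Fix $\Delta>0$ no larger than its value for the constant design $p\equiv\bar p$. There are $\lambda_0,\lambda_1\in\real$ such that the solution $w_*(x)\in(-1,1)$ of
$$\frac{2w_*}{1-w_*^2}=(\lambda_0+\lambda_1x)f(x)\sqrt{1-x^2}$$
gives a design $p_*$ with $\Delta(p_*)=\Delta$. Moreover
$$\lim_{k\to\infty}\ \sup_{\Delta(p)=\Delta}\eff_k(p)=\lim_{k\to\infty}\eff_k(p_*)=\exp\int_{-1}^1\frac{\log(1-w_*^2)}{\pi\sqrt{1-x^2}}\rd x>0.$$
\end{theorem}

\begin{proof}
The budget and $\Delta$ prescribe values $(m_0,m_1)$ for $(\e(z),\e(zx))$. Consider the differentiable convex function
$$\Psi(\lambda_0,\lambda_1)=\int_{-1}^1\max_{|w|<1}\Bigl\{\frac{\log(1-w^2)}{\sqrt{1-x^2}}+w(\lambda_0+\lambda_1x)f(x)\Bigr\}\rd x-\lambda_0m_0-\lambda_1m_1.$$
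The inner maximum is attained at $w_*$. The point $(m_0,m_1)$ is interior to the convex set of attainable pairs, so a neighborhood of it is attained by functions with $|w|\le r$, for some $r<1$. It follows that $\Psi\to\infty$ as $|\lambda_0|+|\lambda_1|\to\infty$. At a minimizer the gradient vanishes, which says that $w_*$ attains $(m_0,m_1)$. Note that $\sup|w_*|<1$.

The derivative of $(k+1)^{-1}\log\det\ci(v)$ in the direction $\dot v$ is $\int(\dot v/v)\,d_k(v;x)\rd x$. Integrating along $v=1\pm rw_*$ for $0\le r\le1$ and using bounded convergence gives the limit of $\eff_k(p_*)$. For any competing design, the concavity of $\log\det$ gives, as in the Kiefer--Wolfowitz equivalence theorem,
\begin{align*}
\log\frac{\eff_k(p)}{\eff_k(p_*)}&\le\int(w-w_*)\Bigl(\frac{d_k(1+w_*;x)}{1+w_*}-\frac{d_k(1-w_*;x)}{1-w_*}\Bigr)\rd x\\
&=-\frac1\pi\int(w-w_*)(\lambda_0+\lambda_1x)f(x)\rd x+o(1),
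\end{align*}
uniformly in $w$. The last integral is zero because the two designs have the same budget and gain.
\end{proof}

\section{Discussion}\label{sec:discussion}

For straight lines, a few levels of treatment probability are all that one needs. For flexible models it pays to leave a small chance of either treatment everywhere, with that chance decaying away from the cutoff. The cubic scale does this. It can be set up before the degree is chosen, and it is within a constant factor of the best design for whichever degree is used later. The design of Theorem~\ref{thm:dopt} is not monotone, since it returns to $p=1/2$ at both ends of the range, so it suits settings where that is acceptable.

Some questions remain. For a fixed $k\ge2$, and when $\log(1/\Delta)$ is comparable to $k$, we have found the tradeoff at the cutoff only up to constant factors. The constant $c_*$ is for monotone designs, and rapidly oscillating designs might improve it, though not the order $1/(k\Delta)$. We have no closed form for the curves in \eqref{eq:universal}. Finally, our variances are those of a correctly specified model with $N$ large enough for the information matrix to be near its mean. Balancing them against the bias from too small a degree is a natural next step.

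\end{document}
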